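# How Much Deniability Does Sampling Buy?

Claude

*Autonomous unpublished manuscript*

## (The Optimal Advantage Against Sparse Datasets Is Inverse Log-Star)

### Abstract

A publisher who releases only a random sample of a database can dismiss any re-identification as a false match. Narayanan and Shmatikov argued that this defense fails for sparse databases. We determine how much of it survives in the worst case. Suppose that a database has at most $N$ records and $M$ columns, that no two records have similarity above a fixed $\theta<1$, and that each record is published with a fixed probability. The adversary knows $m$ random attributes of a target and must either find the target's record or report its absence. For large $M$, $N\ge\log M$ and $\log^2N\le m\le 2^{\sqrt{\log M}}$, the best advantage over guessing that an attack can guarantee is $\Theta(1/\log^* M)$. Sampling can therefore give almost perfect deniability in a sparse database, but only with a tower of exponentials many columns.

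What the adversary lacks is the size of the target's record. If he knows it to within a fixed factor $R<1/\theta$, then $\log^2N$ attributes eliminate false matches as $N\to\infty$. For larger fixed $R$, other than powers of $1/\theta$, we find the exact exponent in the trade-off between true and false matches.

## 1 Introduction

Anonymized micro-data are often released as a sample. Sampling is meant to give deniability: a record that fits everything the adversary knows about Alice might belong to someone else, with Alice's own record withheld. Netflix offered this defense for its Prize dataset.

In their attack on that dataset, Narayanan and Shmatikov [16] answered that preference data are *sparse*. Records do not have similar neighbors, so a record that fits Alice should be hers. Theorem 4 of the arXiv version of [16] asserts that logarithmically many attributes suffice even to detect that the target was not published.

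Fitting and being similar are different, however. Let Alice's movies be a random tenth of Bob's. The two records have similarity only $0.1$. Yet if Bob's record is published and Alice's is not, then a few of her movies are distributed exactly like a few of his. This suggests a question: **if the database is known to be sparse, how well can any attack tell that its target is missing from the sample?**

**Our contributions.** We measure an attack by its *advantage*, the true positive rate minus the false positive rate. The adversary knows $m$ attributes of the target, and knows the size of the target's record to within a factor $R$. The case $R=M$ means that he knows nothing about the size.

Our first contribution is the optimal advantage over all sparse databases (Theorem 4). If $N\ge\log M$, $m\ge\log^2N$ and $\log R/\log m$ is large, it is
$$\Theta\!\left(\frac1{\log^*(\log R/\log m)}\right).$$
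The sampling rate and the sparsity threshold affect only the meaning of "large." Since the advantage tends to zero, the assertion of [16] fails for every algorithm that sees only the sample and the auxiliary information.

Our second contribution is the attack that attains this bound (section 4). It looks for the trace that a missing record leaves in the *sizes of the other records*. Its core is a scoring rule that detects where a term was deleted from an increasing sequence of integers. The attack allows general attribute values, and a variant tolerates a small constant fraction of mistakes in the adversary's knowledge.

Our third contribution is the price of confidence when $R$ is fixed and $N$ is large (Theorems 1 and 3). Let $\theta^{-K}<R<\theta^{-K-1}$ and $m\ge\log^2N$. For $K=0$, false matches can be eliminated. For $K\ge1$, consider attacks that always identify a fraction $\tau$ of the published records. The best ratio of false to true positive rate that they can guarantee is $\Theta(\tau^{1/K})$, at any fixed sampling rate.

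These are worst-case results. We make no claim about false matches in the Netflix data itself.

## 2 Related work

The model is that of [16]. The closest later analysis is by Datta, Sharma and Sinha [6]. They noticed that the symmetric similarity measure does not support the original analysis, and used an asymmetric one, which we call coverage. They prove conditions under which a variant of the Netflix algorithm isolates a record or learns more about the target. Merener [14] also proves guarantees for such linkage attacks, and Lermen et al. [12] carry the approach to text. We know of no earlier bound on the best advantage achievable against samples of arbitrary sparse databases.

Statistical disclosure control estimates whether a match that is unique in the sample is correct or unique in the population [3, 17, 18]. There, a false match comes from a second person with the same values on a fixed set of attributes. Near-duplicates likewise obstruct membership inference against trained models [13]. By contrast, our databases contain no similar pairs at all. The obstacle is that a few elements of a set say little about its size, which also arises in learning from positive examples [4]. Advantage is a standard measure in membership inference [19].

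Our techniques are closest to those of Gravin, Sun and Tang [9]. They construct random sets of tower-sized integers whose subsets reveal almost nothing about their ranks. Lemma 6 is a variant of that result, proved by a Ramsey argument in the style of [15]. For sets of a fixed size, they also guess the rank of a deleted element with an advantage inverse in a fixed iterate of the logarithm. We need a bounded scoring rule that gains $\Omega(1/\log^*)$ per term on all sufficiently long sequences, and Lemma 2 supplies it. The lemma iterates the highest differing bit, a device from [5, 7]. Related ideas produce the $\log^*$ in private learning of thresholds [1, 2].

## 3 Model

Logarithms are binary, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1.

**Database.** A database $D$ is a nonempty set of at most $N$ records with $M$ columns. The support of a record $r$ is its set of non-null attributes. Its *size* $|r|$ is the size of the support. All records have size at least $m$, where $m\ge2$.

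**Sparsity and similarity.** Attribute values are compared by a symmetric function $\mathsf{Sim}$ with values in $[0,1]$. It equals 1 on equal non-null values and 0 if either value is null. Following [16], put
$$\mathsf{Sim}(r,u)=\frac{\sum_i\mathsf{Sim}(r_i,u_i)}{|\mathsf{supp}(r)\cup\mathsf{supp}(u)|}.$$
If there is only one non-null value, records are sets and this is the Jaccard similarity. All our hard databases are of this kind.

**Definition 1 (Sparsity).** For $0<\theta<1$, a database is *$\theta$-sparse* if $\mathsf{Sim}(r,u)\le\theta$ for all distinct records $r,u$.

This is the strongest form of the sparsity considered in [16], since no exceptional records are allowed.

**Sampling.** Each record enters the published set $\hat D$ independently with probability $p\in(0,1)$.

**Adversary model.** The target $r$ is uniform in $D$. The adversary receives $\hat D$ and the restriction $\mathsf{aux}$ of $r$ to a uniformly random $m$-subset of its support. He also receives a *size estimate* $s=s(r)$ with $s\le|r|\le Rs$, where $1\le R\le M$. An *instance* is a $\theta$-sparse database together with an estimate for each record. Taking $R=M$ and $s=1$ gives the model of [16].

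An *attack* is a randomized algorithm that outputs a record or $\perp$. It may depend on $N,M,m,R,\theta,p$, but not on the instance.

**Privacy breach: formal definitions.** An attack should find published targets and reject the others.

**Definition 2 (Advantage).** On a given instance, let
$$\mathsf{TP}=\Pr[\text{output is }r\mid r\in\hat D],\qquad \mathsf{FP}=\Pr[\text{output is not}\perp\ \mid r\notin\hat D].$$
The *advantage* is $\mathsf{TP}-\mathsf{FP}$. The *optimal advantage* $\mathsf{Adv}^*$ is the supremum over attacks of the infimum of the advantage over instances.

## 4 De-anonymization algorithm

Define the *coverage* of $r$ by $u$ as
$$\mathsf{cov}(r,u)=\frac1{|r|}\sum_i\mathsf{Sim}(r_i,u_i).$$
Put $\sigma=(1-\theta)/4$. In a sparse database, a record can be covered well only by larger records.

**Lemma 1.** If $r\ne u$ belong to a $\theta$-sparse database and $\mathsf{cov}(r,u)\ge1-\epsilon$, then
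$$|u|\ge\Big(\frac{1-\epsilon}\theta-\epsilon\Big)|r|.$$
In particular, $|u|\ge(1+2\sigma)|r|$ if $\epsilon\le\sigma$.

**Proof.** At most $\epsilon|r|$ attributes of $r$ lie outside the support of $u$. Hence $\theta\ge\mathsf{Sim}(r,u)\ge(1-\epsilon)|r|/(|u|+\epsilon|r|)$. For the last claim, use $1-\sigma=\theta+3\sigma$. ∎

Both of our algorithms follow one template, with a tolerance $0<\eta\le\sigma/8$. The input is a published set $S$, together with $\mathsf{aux}$ and $s$.

1. Say that $v\in S$ *fits* if $|v|\le Rs$ and $|\mathsf{cov}(\mathsf{aux},u)-\mathsf{cov}(v,u)|\le\eta$ for all $u\in S$.
2. If no record fits, output $\perp$.
3. If $v$ fits, output it with a certain *acceptance probability*, and otherwise output $\perp$.

At most one record fits. Two fitting records would each have coverage at least $1-2\eta$ by the other, so each would be larger than the other.

**Algorithm A.** Let $g=(1-2\eta)/\theta-2\eta$, and let the *level* of $v$ be $\lfloor\log_g(|v|/s)\rfloor$. For a parameter $\lambda\in(0,1]$, accept a record of level $j$ with probability $\min(1,\lambda^j)$.

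**Algorithm B.** This algorithm examines the published records around $v$. Put $B=\sigma/(4\eta)\ge2$ and $J=1+\lfloor2\log_BR\rfloor$. Let $n$ and $\varphi$ be the length and the score that Lemma 2 below provides for this $J$.

- The *parent* $\pi_S(x)$ of $x\in S$ is the smallest $u\in S\setminus\{x\}$ with $\mathsf{cov}(x,u)\ge1-4\eta$, if there is one. Ties are broken by a fixed order. Parents are larger than their children, so this defines a forest. Let $d_S(v)$ be the number of children of $v$, and let $\bar d_S(v)=\min(d_S(v),2)$.
- The *scale* of $x$ is $y(x)=\lfloor\log_B|x|\rfloor$. A pair $(x,v)$ is a *link* if $x$ is the only child of $v$ and $1\le y(v)-y(x)\le J$. The links partition $S$ into directed paths, some of which may be single records.
- Define
$$\psi(S,v)=\frac1n\sum\varphi\big((y(x_1),\dots,y(x_n)),\,i\big),$$
where the sum is over paths of links $x_1,\dots,x_n$ and indices $1\le i<n$ with $x_{i+1}=v$.
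- Accept $v$ with probability
$$f(S,v)=\frac34-\frac{\bar d_S(v)}{16}-\frac{\psi(S,v)}{500}.$$

Intuitively, a missing target that matches $v$ has handed its children to $v$. Where the forest branches, $v$ then has too many children. Where it does not, a term has vanished from the sequence of scales just below $v$.

### 4.1 Analysis: approximately known size

Call $\mathsf{aux}$ *faithful* if $|\mathsf{cov}(\mathsf{aux},u)-\mathsf{cov}(r,u)|\le\eta$ for all $u\in D$. Hoeffding's inequality for sampling without replacement [10] shows that this fails with probability at most $2Ne^{-2m\eta^2}$. For $m\ge\log^2N$ and $\eta=m^{-1/4}$, that is at most $2/N$.

Let $r\in T\subseteq D$, and write $T-r$ for $T\setminus\{r\}$. Say that $v\in T-r$ *shadows* $r$ in $T$ if
$$|v|\le R|r|\quad\text{and}\quad|\mathsf{cov}(r,u)-\mathsf{cov}(v,u)|\le2\eta\ \text{ for all }u\in T-r.$$
Taking $u=v$ gives $\mathsf{cov}(r,v)\ge1-2\eta$. If $\mathsf{aux}$ is faithful, then $r$ is the record that fits in $T$, and any record that fits in $T-r$ shadows $r$.

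**Theorem 1.** Fix $\theta,\tau\in(0,1)$, an integer $K\ge0$ and $R<\theta^{-K-1}$. Let $N\to\infty$ with $m\ge\log^2N$. With suitable parameters, Algorithm A achieves the following on every instance.

- If $K=0$, then $\mathsf{TP}=1-o(1)$ and $\mathsf{FP}=o(1)$.
- If $K\ge1$, then $\mathsf{TP}\ge\tau-o(1)$ and $\mathsf{FP}\le\tau^{1/K}\,\mathsf{TP}+o(1)$.

**Proof.** Take $\eta=m^{-1/4}$. Then $g\to1/\theta$, so eventually $R<g^{K+1}$, and fitting records have level at most $K$. Assume that $\mathsf{aux}$ is faithful. The target has some level $j\in[0,K]$. If the target is unpublished, any fitting record has level at least $j+1$ by Lemma 1.

For $K=0$ there is no such record, and we take $\lambda=1$. For $K\ge1$ take $\lambda=\tau^{1/K}$. A published target is output with probability $\lambda^j\ge\tau$. An unpublished target produces a match with probability at most $\lambda^{j+1}$. ∎

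Narayanan and Shmatikov observed experimentally that knowing the number of ratings to within 50% helps their attack. This is the case $R=3$. By Theorem 1, such knowledge removes deniability whenever $\theta<1/3$.

### 4.2 Analysis: detecting a deleted integer

Sequences in this section consist of nonnegative integers, and "monotone" means strictly monotone. A sequence is *$J$-ascending* if its consecutive differences lie in $[1,J]$. A *window* is a block of consecutive terms. *Gap $i$* lies between positions $i$ and $i+1$. We write $W_{-i}$ for $W$ without its $i$th term, so the deleted term came from gap $i-1$ of $W_{-i}$.

**Lemma 2.** For every $J\ge1$ there are an integer $n\le9\log^*J+O(1)$ and scores $\varphi(Y,i)\in[-2,2]$, defined for the gaps $i$ of all increasing $n$-term sequences $Y$, with the following properties.

1. $\sum_i\varphi(Y,i)=0$ for every $Y$.
2. For $W$ with $n+1$ terms, put $\Gamma(W)=\sum_{i=2}^n\varphi(W_{-i},i-1)$. In any $J$-ascending sequence with $\ell$ terms, the sum of $\Gamma$ over all $(n+1)$-term windows is at least $\ell/2-n$.

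**Proof.** For $x\ne y$, let $\delta(x,y)$ be the index of the highest bit in which they differ, counting from 0. If $x,y,z$ is monotone, then
$$\delta(x,y)\ne\delta(y,z),\qquad\delta(x,z)=\max(\delta(x,y),\delta(y,z)).\tag{1}$$
The *derivative* of a monotone sequence is the sequence of $\delta$-values of its consecutive pairs. Starting from $Y^0=Y$, take derivatives $Y^1,Y^2,\dots$ until one is not monotone. Its index is the *depth* of $Y$. The depth is infinite if every derivative with at least three terms is monotone.

We keep track of positions as follows. If $Y^{t-1}$ occupies positions $a,\dots,b$, the terms of $Y^t$ lie in gaps $a,\dots,b-1$. If $Y^t$ is increasing, we move each term to the right end of its gap before continuing. If it is decreasing, we move each term to the left end.

*The score.* A *valley* is an interior term smaller than both of its neighbors. A *peak* is an interior term larger than both. Let $Y$ have depth $j$.

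- If $Y^j$ has valleys, each valley contributes $-2$ to its own gap and $+1$ to each adjacent gap.
- Otherwise $Y^j$ rises to a single peak and then falls. The peak's gap scores $+1$, and the next gap to the right scores $-1$.

All other scores are zero, as are all scores at infinite depth. The scores lie in $[-2,2]$, and property 1 holds. Note also that *any two adjacent gaps have total score at least $-1$*.

*Step 1: the depth is small.* Let $h$ be the least positive integer with $h\ge\log^*(hJ)+4$, so that $h=\log^*J+O(1)$. We claim that every $J$-ascending $Y$ with $h$ terms has finite depth, which is then at most $h-3$.

If $x<y$ and $\delta(x,y)\ge q$, then $(x,y]$ contains a multiple of $2^q$. The terms of $Y$ span less than $hJ$, so at most one term of $Y^1$ exceeds $\log(hJ)$. Suppose that the depth is infinite. Drop the largest term of $Y^1$, which is at one end. Taking a derivative replaces an upper bound on the terms by its logarithm. After $\log^*(hJ)-1$ more derivatives, we have a monotone sequence in $\{0,1\}$ with $h-1-\log^*(hJ)\ge3$ terms. This is impossible.

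Set $n=9h-1$. Let $W$ be $J$-ascending with $n+1$ terms. Its depth $j$ is at most $h-3$, so $e=W^j=(e_1,\dots,e_k)$ has $k\ge4$ terms.

*Step 2: the effect of a deletion.* For $t<j$, the sequence $(W_{-i})^t$ is $W^t$ with the term placed closest to position $i$ removed. This follows by induction on $t$. Removing an end term removes the corresponding end term of the derivative. By (1), removing an interior term removes the smaller of the two adjacent terms of the derivative, and our rule moved that term to the same position.

Hence these sequences have the same directions for $W_{-i}$ as for $W$. If $W^{j-1}$ occupies positions $a,\dots,a+k$, then all nonzero scores of $W_{-i}$ lie in gaps $a,\dots,a+k-2$. Only $i=a+q$ with $1\le q\le k-1$ can therefore contribute to $\Gamma(W)$. For this $i$,
$$(W_{-i})^j=e^{(q)}:=(e_1,\dots,e_{q-1},\max(e_q,e_{q+1}),e_{q+2},\dots,e_k).$$
Its contribution $\gamma_q$ is the score of the gap holding the $q$th term of $e^{(q)}$. Equal sequences $e^{(q)}$ give equal score vectors.

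*Step 3: no window loses.* We show that $\Gamma(W)=\sum_q\gamma_q\ge0$. We also show that $\Gamma(W)\ge1$ if $e$ has a valley at an index in $[3,k-2]$, or has no valley and has its peak there.

Let $v$ be the index of a valley of $e$. This valley survives in $e^{(q)}$ unless $q\in\{v-1,v\}$. Moreover $e^{(v-1)}=e^{(v)}$, since both are $e$ without $e_v$. We use two observations.

(a) If $v\ge3$, the surviving valley contributes $+1$ to $\gamma_{v-2}$. If $v\le k-2$, it contributes $+1$ to $\gamma_{v+1}$. At least one of these applies, because $k\ge4$.

(b) If the $q$th term of $e^{(q)}$ is a valley, then the smaller of $e_q,e_{q+1}$ is a valley of $e$. So $q\in\{v-1,v\}$ for some valley $v$ of $e$. These pairs of indices are disjoint for different valleys.

There are three cases.

*Case 1: $e$ and all the $e^{(q)}$ have valleys.* By (b), each contribution $-2$ occurs at an index in some pair $\{v-1,v\}$. Since $e^{(v-1)}=e^{(v)}$, the other index of that pair receives no $-2$, and it receives $+1$ from the same new valley. This $+1$ is not among those counted in (a), because the new valley was a neighbor of $e_v$ and so was not a valley of $e$. Each valley of $e$ thus accounts for at least $-1$ here, plus 1 or 2 from (a). Both claims follow.

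*Case 2: $e$ has a valley, but some $e^{(q)}$ has none.* Then $e$ has exactly one valley $v$. The numbers $\gamma_{v-1}$ and $\gamma_v$ are adjacent entries of one score vector, so their sum is at least $-1$. For every other $q$, the sequence $e^{(q)}$ has a valley, and by (b) $\gamma_q$ receives no negative contribution. Again (a) gives both claims.

*Case 3: $e$ has no valley.* Let $v$ be the index of its peak. If $3\le v\le k-2$, the nonzero contributions are $\gamma_{v-1}=\gamma_v=1$ and $\gamma_{v+1}=-1$. If $v=2$, then $\gamma_2=1$ and $\gamma_3=-1$. Here $\gamma_1\ge0$, because at no depth can the first available gap hold a valley or follow a peak. If $v=k-1$, then $\gamma_{k-2}=1$. Here $\gamma_{k-1}\ge-1$, because the last available gap cannot hold a valley. All remaining $\gamma_q$ vanish, and both claims follow.

*Step 4: half of the windows gain.* Give a sequence of depth $j$ the *rank* $2j$ if its $j$th derivative has a valley, and $2j+1$ otherwise. Passing to a window cannot decrease the rank. A valley or peak at depth $j$ is determined by $j+3\le h$ consecutive terms. So the rank of $W$ is the least rank of its $h$-term windows.

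In the given $\ell$-term sequence, let $\rho_t$ be the rank of the $h$-term window starting at $t$. It takes fewer than $2h$ values. The $(n+1)$-term window starting at $t$ has rank $\min(\rho_t,\dots,\rho_{t+8h})$. If this minimum is attained at an interior index, the corresponding valley or peak has index in $[3,k-2]$, and $\Gamma\ge1$ by Step 3.

Otherwise $\rho_t$ or $\rho_{t+8h}$ is strictly smaller than all the interior ranks. Consider $8h$ consecutive values of $t$. Along those of the first kind, $\rho_t$ strictly increases. Along those of the second kind, $\rho_{t+8h}$ strictly decreases. So there are at most $2h$ of each kind, and at least $4h$ of these windows have $\Gamma\ge1$. The total is at least $4h\lfloor(\ell-n)/(8h)\rfloor\ge\ell/2-n$. ∎

### 4.3 Analysis: general case

For each $i$, at most one path occurs in the definition of $\psi(S,v)$. Lemma 2 therefore gives $|\psi|\le2$ and $\sum_{v\in S}\psi(S,v)=0$. In particular, $f$ is a probability.

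**Theorem 2.** Let $\eta\le\sigma/8$, and suppose that for each target $\mathsf{aux}$ is faithful with probability at least $1-\beta$. On every instance and for every $p$, Algorithm B has advantage at least
$$\frac1{1000\,n}-2\beta,\qquad\text{where } n\le9\log^*J+O(1).$$

**Proof.** Fix $T\subseteq D$. Unless marked otherwise, shadows, parents and children refer to $T$.

**Lemma 3.** If $v$ shadows $r$, then $\pi(r)=v$. If in addition $r$ shadows $x$, then $\pi_{T-r}(x)=v$ and $|r|\ge B|x|$.

*Proof.* We have $\mathsf{cov}(r,v)\ge1-2\eta$. Any $u\in T-r$ with $\mathsf{cov}(r,u)\ge1-4\eta$ has $\mathsf{cov}(v,u)\ge1-6\eta$. By Lemma 1, such a $u$ equals $v$ or is larger than $v$. So $\pi(r)=v$.

Now let $r$ shadow $x$, so that $|x|<|r|<|v|$. Then $|\mathsf{cov}(x,u)-\mathsf{cov}(v,u)|\le4\eta$ for $u\in T\setminus\{x,r\}$. Hence $\mathsf{cov}(x,v)\ge1-4\eta$, and every competitor $u$ has $\mathsf{cov}(v,u)\ge1-8\eta$. As before, $\pi_{T-r}(x)=v$. Finally,
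$$\mathsf{cov}(r,x)\ge(1-2\eta)\frac{|x|}{|r|},\qquad\mathsf{cov}(v,x)\le\frac{|x|}{|v|}\le(1-\sigma)\frac{|x|}{|r|}.$$
These coverages differ by at most $2\eta$. So $(\sigma/2)|x|/|r|\le2\eta$. ∎

The next lemma concerns the experiment of [16] in which an attack is run twice, with and without the target's record.

**Lemma 4.** $\displaystyle\sum_{r\in T}f(T,r)-\sum_{r\text{ shadowed}}f(T-r,\pi(r))\ge\frac{|T|}{1000\,n}.$

*Proof.* Let $b$ records be unshadowed, and let $z$ records have a sibling. At most $z/2$ records have two or more children. Deleting $r$ can change the parents only of its children.

*Branching.* Put $G(r)=\min(d(r)+d(\pi(r))-1,\,2)-\bar d(r)$, with $G(r)=0$ for roots. Then $0\le G\le2$. Also $G(r)\ge1$ if $r$ has a sibling and at most one child. Hence $\sum_rG(r)\ge z/2$.

For all but at most $2b$ records $r$, both $r$ and all its children are shadowed. By Lemma 3, deleting such an $r$ hands its children to $\pi(r)$, so $\bar d_{T-r}(\pi(r))-\bar d(r)=G(r)$. Each remaining record contributes at least $-2\ge G(r)-4$ to the left side below. Thus
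$$\sum_{r\text{ shadowed}}\bar d_{T-r}(\pi(r))-\sum_{r\in T}\bar d(r)\ge\frac z2-8b.\tag{2}$$

*Paths.* Call $r$ *regular* if it has a parent $v$, no sibling and exactly one child $x$, and $x,r,v$ are all shadowed. Every irregular record is among the following:

- the $b$ unshadowed records and the $z$ records with a sibling;
- at most $b$ only children of unshadowed records;
- at most $b$ parents of unshadowed records;
- at most $z/2$ records with several children;
- the leaves.

The number of leaves is the number of roots plus $\sum_v\max(d(v)-1,0)$, which is at most $b+z$. So the number $I$ of irregular records is at most $4b+3z$.

Let $r$ be regular. By Lemma 3, $|r|/|x|$ and $|v|/|r|$ both lie in $[B,R]$. So $(x,r)$ and $(r,v)$ are links of $T$. The links of $T-r$ are obtained by replacing these two with $(x,v)$, which is a link because $|v|\le R^2|x|$.

For any $r\in T$, let $\chi(r)=\frac1n\sum\varphi(W_{-i},i-1)$. The sum is over paths of links in $T$ with $n+1$ records that have $r$ at a position $i\in[2,n]$, and $W$ is the sequence of scales of the path. Then $|\chi|\le2$, and $\chi(r)=\psi(T-r,\pi(r))$ for regular $r$.

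The top record of a maximal path is irregular, so there are at most $I$ maximal paths. Applying Lemma 2 to each gives $\sum_r\chi(r)\ge|T|/(2n)-I$. Passing from $\chi$ to $\psi$ costs at most 4 for each irregular record. Therefore
$$\sum_{r\text{ shadowed}}\psi(T-r,\pi(r))\ge\frac{|T|}{2n}-5I\ge\frac{|T|}{2n}-20b-15z.\tag{3}$$

By (2), (3) and $\sum_r\psi(T,r)=0$, the quantity in the lemma is at least
$$\frac{3b}4+\frac{z/2-8b}{16}+\frac{|T|/(2n)-20b-15z}{500}\ \ge\ \frac{|T|}{1000\,n}.\qquad∎$$

To finish the proof of the theorem, let $\Delta(T,r)$ be the probability that the algorithm outputs the target $r$ on $T$, minus the probability that it outputs any record on $T-r$. Lemma 4 and faithfulness give
$$\sum_{r\in T}\Delta(T,r)\ge|T|\Big(\frac1{1000\,n}-2\beta\Big).$$
The set $\hat D-r$ is independent of whether $r$ is published. Hence
$$\mathsf{TP}-\mathsf{FP}=\frac1{p|D|}\,E\sum_{r\in\hat D}\Delta(\hat D,r),$$
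and $E|\hat D|=p|D|$ completes the proof. ∎

The proof uses nothing about $\mathsf{aux}$ except faithfulness. For example, take $\eta=\sigma/8$ and $m\ge4\eta^{-2}\ln N$. Even if a fraction $\eta/2$ of the adversary's attributes is replaced arbitrarily, we have $\beta\le2/N$. For $R\ge2$ the advantage is then at least $\Omega(1/\log^*R)-4/N$.

## 5 Case study: nested records

We now show that the guarantees of Theorems 1 and 2 are optimal up to constant factors. The hard databases consist of nested random sets. The following lemma keeps them sparse.

**Lemma 5.** Let $x,u$ be independent uniformly random subsets of a set $w$, with prescribed sizes between $m$ and $\theta|w|$. If $m\ge\log^2N$ and $N$ is large in terms of $\theta$, then $\Pr[\mathsf{Sim}(x,u)>\theta]\le N^{-4}$.

**Proof.** Let $|x|\le|u|$. The event requires $|x\cap u|>\frac{2\theta}{1+\theta}|x|$, while $E|x\cap u|\le\theta|x|$. Hoeffding's inequality bounds its probability by $\exp(-m\theta^2(1-\theta)^2/2)$. ∎

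With small probability, our random databases are not valid instances. We extend attacks to them arbitrarily, count repeated records separately, and discard these outcomes at the end.

**Can the adversary simply be more cautious?** Algorithm A buys confidence by rejecting many correct matches. This is unavoidable.

**Theorem 3.** Fix $\theta,p,\tau\in(0,1)$, an integer $K\ge1$ and $R>\theta^{-K}$. Let $N$ be sufficiently large, $m\ge\log^2N$ and $M\ge Rm/\theta$. If an attack has $\mathsf{TP}\ge\tau$ on every instance, then on some instance
$$\mathsf{FP}\ge\frac p{16}\,\tau^{1/K}\,\mathsf{TP}.$$

**Proof.** Put $\lambda=(\tau/4)^{1/K}$, $n_0=m$ and $n_{j+1}=\lceil n_j/\theta\rceil$. For large $N$ we have $n_K\le Rm\le\theta M$. Start with $\lfloor N/(2K+2)\rfloor$ independent uniform sets of $n_K$ columns. Recursively give each set of size $n_j$, $j\ge1$, a Poisson($\lambda$) number of *offspring*, which are independent uniform subsets of it of size $n_{j-1}$. Let $D$ consist of all these sets, each with estimate $s=m$.

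We have $\Omega(N)\le E|D|\le N/2$ and $\mathrm{Var}\,|D|=O(N)$. A set and its descendant have similarity at most $\theta$. Given the shape of the forest, Lemma 5 applies to every other pair, with $w$ their last common ancestor or the set of all columns. So $D$ is an instance with probability $1-o(1)$. By Cauchy–Schwarz, the other outcomes contribute $o(N)$ to $E|D|$.

Put $X=|D|\,\mathsf{TP}$ and $X'=|D|\,\mathsf{FP}$. These are sums over targets. Let $v$ be a record of size greater than $n_0$. Those of its offspring that have no offspring of their own form a Poisson process of total rate at least $\lambda/e$, independent of the rest of $D$. We use the Mecke formula [11, Theorem 4.1]: a Poisson process $P$ of intensity $\mu$ satisfies
$$E\sum_{r\in P}F(r,P-r)=\int E\,F(r,P)\,d\mu(r)\qquad\text{for }F\ge0.$$

It shows that these offspring contribute to $EX'$ at least $\lambda/e$ times the probability that the attack outputs a record, when it is given $\hat D$ and $m$ attributes of a *fresh* random subset of $v$. Those attributes form a uniform $m$-subset of $v$. So this probability is at least $p$ times the true positive probability for the target $v$.

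The expected number of records of size $n_0$ is at most $\lambda^KE|D|$. Summing over $v$ gives
$$EX'\ge\frac{p\lambda}e\Big(EX-\frac\tau4E|D|\Big).$$
By hypothesis $EX\ge\tau E|D|-o(N)$, so $EX'\ge(\frac3{4e}-o(1))\,p\lambda\,EX$. The same holds after discarding the invalid outcomes. Since $\frac3{4e}>\frac14$, some instance has $\mathsf{FP}\ge(p\lambda/4)\,\mathsf{TP}$. Finally, $\lambda\ge\tau^{1/K}/4$. ∎

**Can sampling give perfect deniability?** It can in the limit. We arrange the records in long chains, with sizes that do not reveal where records were left out. The sizes come from the following variant of a result of [9], proved in the appendix.

**Lemma 6.** For $1\le k\le L$ there are an integer $Q$ with $\log^*Q\le3k+\log^*L+O(1)$ and random integers $1\le Y_1<\dots<Y_L\le Q$ with the following property. For all $I,I'\subseteq\{1,\dots,L\}$ with $|I|=|I'|\le k$, the subsequences $Y_I$ and $Y_{I'}$ are within total variation distance $1/L$.

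**Theorem 4 (Main theorem).** There are absolute constants $c,C>0$ such that for all $\theta,p\in(0,1)$ there is a $\Lambda_0$ with the following property. If $N\ge\log M$, $m\ge\log^2N$ and $\Lambda:=\log R/\log m\ge\Lambda_0$, then
$$\frac c{\log^*\Lambda}\le\mathsf{Adv}^*\le\frac C{\log^*\Lambda}.$$
The upper bound holds already for databases of at least $N/4$ sets, with all size estimates equal to 1.

**Proof.** Since $N\ge\log M\ge\Lambda$, both $N$ and $m$ are large when $\Lambda$ is.

For the lower bound, apply Theorem 2 with $\eta=m^{-1/4}$. Then $B\ge m^{1/8}$, so $J\le16\Lambda+1$ and $n=O(\log^*\Lambda)$. The error $2\beta\le4/\Lambda$ is negligible.

For the upper bound, put
$$L=\Big\lfloor\frac{\log^*\Lambda}{20p}\Big\rfloor,\qquad k=\min(2L,\lceil4pL\rceil).$$
Apply Lemma 6 with length $2L$. For large $\Lambda$ we get $\log^*Q\le\frac23\log^*\Lambda$, and hence $2Q\le\Lambda-1$. Also $m\ge\max(L,1/\theta)$.

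*The database.* To generate a *chain*, draw $Y$ from Lemma 6 and an independent uniform length $\ell\in\{L+1,\dots,2L\}$. Then choose uniformly random nested sets $r_1\subset\dots\subset r_\ell$ with $|r_i|=m^{2Y_i}$. All sizes are at most $m^{\Lambda-1}=R/m\le\theta M$.

Let $D$ consist of $\lfloor N/(2L)\rfloor$ independent chains, with $s=1$ for every record. Then $N/4\le|D|\le N$. Within a chain, similarities are at most $m^{-2}\le\theta$. By Lemma 5, $D$ is sparse except with probability $N^{-2}$.

Fix an attack. By linearity, $E[|D|(\mathsf{TP}-\mathsf{FP})]/E|D|$ is its advantage in the following experiment. One chain is distinguished, and its length $\ell$ and the target's position $i$ are uniform among all pairs with $L<\ell\le2L$ and $1\le i\le\ell$. The other chains are independent of this one and carry no information. It remains to compare the adversary's view of the distinguished chain and $\mathsf{aux}$ in the two cases, target published and target unpublished.

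*The counts reveal little.* Let $a$ and $b$ count the published records of the chain strictly below and strictly above the target. Let $b'$ count those at or above it. Thus $b'=b+1$ in the first case and $b'=b$ in the second.

Given $i$, the variables $a$ and $b$ are independent, and $\ell-i$ is uniform on an interval $\{t,\dots,t+w-1\}$ that depends on $i$. Summing the identity
$$p\Pr[\mathrm{Bin}(u,p)=j]=\Pr[\mathrm{Bin}(u+1,p)>j]-\Pr[\mathrm{Bin}(u,p)>j]$$
over this interval gives
$$pw\Pr[b=j\mid i]=\Pr[\mathrm{Bin}(t+w,p)>j]-\Pr[\mathrm{Bin}(t,p)>j].$$
Each term on the right falls monotonically from 1 to 0 as $j$ runs over the integers. So, given $i$, the total variation distance between $b$ and $b+1$ is at most $1/(pw)$.

There are $2L$ values of $i$, and each has probability at most $w/L^2$. Hence $(a,b)$ and $(a,b+1)$ are within distance $2/(pL)$. In particular, $\Pr[b=0]\le2/(pL)$. By Chebyshev's inequality, $\Pr[a+b+1>k]\le1/(2pL)$.

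*The view reveals little beyond the counts.* For $b'\ge1$ and $a+b'\le k$, define an ideal view $V(a,b')$. It consists of a uniformly random chain of sets with sizes $m^{2Y_1},\dots,m^{2Y_{a+b'}}$, together with a uniform $m$-subset of the difference between its $(a+1)$st and $a$th sets. The 0th set is empty.

Condition on $\ell$, $i$ and the set of published positions, all of which are independent of $Y$. By Lemma 6, the published chain is within distance $1/(2L)$ of the ideal chain. Now condition also on $Y$ and the published sets. The target lies inside the $(a+1)$st published set, and is at least $m^2$ times as large as the $a$th. So $\mathsf{aux}$ misses the $a$th set except with probability $1/m$. Given that it does, it is by symmetry a uniform $m$-subset of the difference. In both cases, therefore, the real view is within distance $1/(2L)+1/m$ of $V(a,b')$.

Adding the errors, the two views are within distance $8/(pL)$. Discarding the databases that are not sparse changes $E[|D|(\mathsf{TP}-\mathsf{FP})]$ and $E|D|$ by at most $1/N$. So on some instance the advantage is $O(1/(pL)+1/N)=O(1/\log^*\Lambda)$. ∎

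**What does a match mean on these databases?** Fix $p$, and suppose that an attack keeps $\mathsf{TP}$ bounded away from zero. As $\Lambda\to\infty$, its worst instance has $\mathsf{FP}\ge\mathsf{TP}-o(1)$. A match is then correct with probability
$$\frac{p\,\mathsf{TP}}{\Pr[\text{output is not}\perp]}\le\frac{p\,\mathsf{TP}}{p\,\mathsf{TP}+(1-p)\mathsf{FP}}\le p+o(1).$$
This is no better than the prior probability that the target was published.

The upper bound also holds if any output other than $\perp$ counts as a success on a published target, since the proof bounds the distance between the two views. So the success probability $\omega$ in Definition 3 of [16] cannot be guaranteed to exceed $\frac12+O(1/\log^*\Lambda)$, whatever similarity is demanded of the output.

## 6 Conclusions

Sparsity alone does not certify a match against a sample. In the parameter ranges above, an estimate of the target's size to within a factor less than $1/\theta$ does certify it. A coarser estimate forces a polynomial trade-off between yield and confidence, and this already happens with $Rm/\theta$ columns. With no estimate and $m\le2^{\sqrt{\log M}}$, the advantage that can be guaranteed is $\Theta(1/\log^*M)$.

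This should not reassure publishers. Our hard databases are specially constructed, and Algorithm B shows that a sparse database needs a tower of height $\Omega(1/\epsilon)$ many columns to hold the advantage below a small $\epsilon$. We have not optimized the constants. It would be interesting to know whether $\mathsf{Adv}^*\cdot\log^*\Lambda$ has a limit, and how often records are nearly nested in real preference data.

## Appendix: Sizes that hide their ranks

We prove Lemma 6. The construction in [9] handles subsequences of all lengths, with a tower whose height grows linearly in $L$. Restricting to length at most $k$ is what makes the constant $C$ in Theorem 4 independent of $p$.

Consider a zero-sum game. One player chooses an $L$-subset $Y$ of $\{1,\dots,Q\}$. For each pair $(I,I')$ with $|I|=|I'|\le k$, the other player chooses a test $F_{I,I'}$ that maps $|I|$-subsets of $\{1,\dots,Q\}$ to $[0,1]$. The first player pays
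$$\sum_{I,I'}\big(F_{I,I'}(Y_I)-F_{I,I'}(Y_{I'})\big).$$
The sum has at most $4^L$ terms and is linear in the tests. Against a random $Y$, the best tests earn the sum of the total variation distances in the lemma. By the minimax theorem, it suffices to find, for any fixed tests, a set $Y$ that pays at most $1/L$.

Round all test values down to multiples of $1/(L4^L)$. Color each $k$-subset by the rounded values of all tests on its initial segments of the appropriate lengths. This uses at most $\kappa=(L4^L+1)^{4^L}$ colors.

Let $Q_1=2\kappa(L+k)$ and $Q_j=(2\kappa)^{Q_{j-1}^{\,j}}$. By the Erdős–Rado bound [8], every $\kappa$-coloring of the $j$-subsets of a $Q_j$-element set has a homogeneous subset of size $L+k$. For $j\le k$, each step increases $\log^*$ by at most 3. So $Q=Q_k$ satisfies $\log^*Q\le3k+\log^*L+O(1)$.

Let $Y$ consist of the first $L$ elements of a homogeneous set. Every subset of $Y$ with at most $k$ elements is an initial segment of a $k$-subset of the homogeneous set. So the two values in each term of the payment have the same rounding, and the payment is at most $4^L/(L4^L)=1/L$. ∎
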